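# COMBS ARE THE ONLY OBSTRUCTION TO SAME-NOISE LIPSCHITZ SAMPLING ON DOUBLING ACTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On an interval, the quantile function samples every probability law from one random seed, and the expected distance between two samples equals the 1-Wasserstein distance between their laws. Mean-field control uses this identity to turn Lipschitz policy kernels into regular randomised feedbacks. We determine the compact doubling spaces, including all compact subsets of Euclidean space, on which the identity survives up to a constant factor. Call a comb a chord-arc chain together with separated points beside it. A constant factor is possible exactly when the total distance of these points from the chain is at most a fixed multiple of its diameter, for every comb. Up to constants depending on the doubling constant, the best factor lies between the square root and the square of this multiple. In particular, subsets of Ahlfors 1-regular spaces admit such samplers. A planar segment with countably many extra points can fail to admit one, even though its Wasserstein space embeds into $L_1$.

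## 1 INTRODUCTION

We consider agents with labels in $I=[0,1]$, states in a compact metric space $\mathcal X$, and actions in a compact metric space $(A,d)$. Let $\rho$ be the sum metric on $I\times\mathcal X$, and let $\mathcal W$ denote the 1-Wasserstein distance. The mean-field Q-learning scheme of Anonymous (2027) optimises over kernels $\pi:I\times\mathcal X\to\mathcal P(A)$ satisfying

$$\mathcal W(\pi(z),\pi(z'))\le L\rho(z,z'). \tag{1}$$

Its finite-population argument needs more. It requires an action map $\mathfrak a$ such that, for one uniform seed $Z$,

$$\mathfrak a(z,Z)\sim\pi(z),\qquad \mathbb E\,d(\mathfrak a(z,Z),\mathfrak a(z',Z))\le L'\rho(z,z'). \tag{2}$$

Condition (1) allows a different coupling for each pair of inputs, whereas (2) asks for one coupling of all of them.

When $A$ is an interval, quantiles give (2) with $L'=L$. This is Lemma 21 of Anonymous (2027), and it is why the explicit policy in Corollary 11 of that paper is restricted to intervals. We ask how far the lemma extends if a constant factor may be lost.

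**Contributions.** We answer this question for compact doubling action spaces. We introduce the comb number $\mathsf C(A)$, which depends only on distances between points of $A$, and prove that the best sampling factor $\mathsf S(A)$ satisfies

$$C_D^{-1}\sqrt{\mathsf C(A)}\ \le\ \mathsf S(A)\ \le\ C_D\,\mathsf C(A)^2,$$

where $C_D$ depends only on the doubling constant (Theorems 4–5). Hence (1) implies (2) on every compact state space exactly when $\mathsf C(A)<\infty$ (Corollary 6). The lower bound gives $N$-point tree metrics with sampling factor $\Omega(\sqrt{\log N})$ (Proposition 7). The upper bound covers compact subsets of Ahlfors 1-regular spaces (Proposition 8). These results concern the representation (2), and they do not give lower bounds on the loss of a policy.

**Related literature.** Condition (2) appears as (2.7) in Motte and Pham (2023). Mekkaoui and Pham (2026) extend their finite-population analysis to labelled agents.

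Kleinberg and Tardos (2002) give constant-factor samplers for uniform metrics and hierarchically separated trees. Random tree embeddings then give the factor $O(\log|A|)$ on finite spaces (Charikar, 2002; Fakcharoenphol et al., 2004). Angel and Spinka (2019) study the discrete metric and ask about other costs. The closest work is Li and Anantharam (2019), who call $\mathsf S$ the optimal pairwise coupling ratio. They prove that it is finite for ultrametrics and Euclidean snowflakes, and infinite for the plane.

Their planar obstruction comes from the theorem of Naor and Schechtman (2007) that the planar Wasserstein space does not embed into $L_1$. Gartland and Ostrovskii (2026) and Gartland et al. (2026) obtain the sharp logarithmic distortion for grids. This method cannot detect our tree example, whose Wasserstein space does embed. Lavenant (2023) studies a related gap between measure-valued maps and random maps. We know of no earlier geometric characterisation of $\mathsf S(A)<\infty$, and no earlier unbounded lower bound for trees.

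Several ingredients are borrowed. The lower bound localises the classical three-law obstruction for the discrete metric (see Angel and Spinka, 2019), using an averaged form of metric differentiation (Kirchheim, 1994). The upper bound follows the stopping-time methods of Jones (1990) and David and Semmes (1991). Lemma 14 is modelled on the length-growth argument of Bishop and Jones (1997). Aliaga et al. (2022) prove a related qualitative link between unrectifiability and flat Lipschitz functions. We also use Riesz's rising-sun argument and the standard passage from packing bounds to sparse families (Lerner and Nazarov, 2019).

## 2 PROBLEM FORMULATION

### 2.1 SAMPLERS

Throughout, $Z$ is uniform on $[0,1]$ and balls are closed.

**Definition 1** (Sampling factor). A *$K$-sampler* is a Borel map $q:\mathcal P(A)\times[0,1]\to A$ such that, for all $\vartheta,\vartheta'\in\mathcal P(A)$,

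$$q(\vartheta,Z)\sim\vartheta,\qquad \mathbb E\,d(q(\vartheta,Z),q(\vartheta',Z))\le K\,\mathcal W(\vartheta,\vartheta').$$

Let $\mathsf S(A)\in[1,\infty]$ be the infimum of the $K\ge1$ for which one exists.

**Assumption 2** (Doubling). There is $D<\infty$ such that, for every $r>0$, each ball of radius $2r$ contains at most $D$ points whose mutual distances exceed $r$.

This assumption passes to subsets. By iteration, an $r$-separated subset of a ball of radius $Mr$ has size bounded in terms of $D$ and $M$. We write $\lesssim$ and $O(\cdot)$ for bounds whose constants depend only on $D$, and $\lesssim_M$ when they may also depend on $M$.

### 2.2 SPINES AND COMBS

A *spine* is a nonempty finite set $\Gamma\subset A$ that can be listed as $z_0,\dots,z_m$ so that

$$\sum_{l=i+1}^{j}d(z_{l-1},z_l)\le16\,d(z_i,z_j)\qquad(i<j).$$

Every nonempty subset of a spine is a spine. The *coordinate* $t(z_j):=\sum_{l=1}^{j}d(z_{l-1},z_l)$ satisfies

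$$d(z,z')\le|t(z)-t(z')|\le16\,d(z,z')\qquad(z,z'\in\Gamma). \tag{3}$$

**Definition 3** (Comb number). A *comb* is a spine $\Gamma$ with at least two points, together with finitely many *tips* $c_i\in A$. Their *heights* $s_i:=d(c_i,\Gamma)$ must satisfy

$$0<s_i\le\operatorname{diam}\Gamma,\qquad d(c_i,c_j)\ge\tfrac12(s_i+s_j)\quad(i\ne j).$$

The *comb number* of $A$ is

$$\mathsf C(A):=\max\Big\{1,\ \sup_{\text{combs}}\frac{\sum_i s_i}{\operatorname{diam}\Gamma}\Big\}.$$

Under Assumption 2, the tips whose heights lie in one dyadic range contribute $O(1)$ to this ratio. A large comb number therefore requires tips at many scales along one spine.

## 3 CHARACTERISATION OF THE ACTION SPACES

**Theorem 4** (Combs obstruct sampling). *For every compact metric space satisfying Assumption 2,*

$$\mathsf C(A)\lesssim\mathsf S(A)^2.$$

The proof is in Appendix A. A tip and two spine points support three laws that cannot be coupled without moving extra mass. We show that part of this extra movement must occur when mass is pushed along the spine. Giving different tips very different masses makes all of these costs appear at one random law, where they add up.

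**Theorem 5** (There is no other obstruction). *For every compact metric space satisfying Assumption 2,*

$$\mathsf S(A)\lesssim\mathsf C(A)^2.$$

The proof is in Appendices B–C. The sampler descends through nested partitions of $A$. At each step it orders the parts along a spine and applies a quantile rule. A fresh partition at every scale would lose a logarithm, so we keep the same spine for as long as possible. The comb number controls the cost of changing spines.

## 4 TRANSFER TO RANDOMISED FEEDBACKS

**Corollary 6** (Lipschitz action representations). *Let $A$ be compact and satisfy Assumption 2. The following are equivalent.*

1. *$\mathsf C(A)<\infty$.*
2. *For every compact metric space $\mathcal X$, every kernel satisfying (1) has a Borel representation satisfying (2) for some $L'<\infty$.*

*In that case one may take $L'\lesssim\mathsf C(A)^2L$. If the kernel is also a Borel function of the population law, the representation can be chosen jointly Borel.*

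*Proof.* Under the first condition, take $\mathfrak a(z,Z)=q(\pi(z),Z)$ with $q$ from Theorem 5. Conversely, apply the second condition to $\mathcal X=(\mathcal P(A),\mathcal W)$ and $\pi(u,\vartheta)=\vartheta$. Fixing the label gives a sampler, so Theorem 4 applies. □

The same composition applies to dynamics. Suppose that $\mathcal X$ is compact and doubling, with finite comb number. Then every $\mathcal W$-Lipschitz transition kernel into $\mathcal X$ has a transition map that is Lipschitz under shared noise, as required in Assumption 2 of Anonymous (2027).

## 5 EXAMPLES

Equip the plane with the $\ell_1$ metric, and set

$$A_n:=\{(j2^{-n},0):0\le j\le2^n\}\ \cup\ \{(j2^{-k},2^{-k}):1\le k\le n,\ 0<j<2^k,\ j\text{ odd}\}.$$

This set has $2^{n+1}$ points. The closure $A_\infty$ of $\bigcup_nA_n$ consists of a segment and countably many isolated points.

**Proposition 7** (A tree without a sampler). *There is an absolute $c>0$ with $\mathsf S(A_n)\ge c\sqrt n$, and $\mathsf S(A_\infty)=\infty$. However, $A_\infty$ embeds into a tree, and $(\mathcal P(A_\infty),\mathcal W)$ embeds into $L_1$, both with distortion at most $3$. In particular, there are $N$-point tree metrics with sampling factor $\Omega(\sqrt{\log N})$.*

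**Proposition 8** (Regular sets and products).

*(i) Let $Y$ be a metric space with a Borel measure $\sigma$ such that $r/M\le\sigma(B(y,r))\le Mr$ for all $y\in Y$ and $0<r\le\operatorname{diam}Y$. For every compact $A\subset Y$, the factor $\mathsf S(A)$ is bounded in terms of $M$ alone.*

*(ii) Let $Y$ be compact and doubling, and give $[0,1]\times Y$ the sum metric. Then $\mathsf S([0,1]\times Y)<\infty$ if and only if $Y$ is finite.*

The proofs are in Appendix D. Part (i) places no restriction on the number of cycles or components.

## 6 CONCLUSION AND LIMITATIONS

Among compact doubling spaces, the quantile representation extends up to a constant factor exactly to those with finite comb number. Neither Hausdorff dimension one nor a tree metric is sufficient.

We do not claim that the exponents $1/2$ and $2$ are optimal. The doubling assumption cannot be removed from Theorem 4: for $N$ equidistant points, $\mathsf C\ge N-2$ while $\mathsf S\le2$ (Kleinberg and Tardos, 2002). The necessity in Corollary 6 ranges over all compact state spaces, and a fixed state space may allow more action spaces. Finally, when agents use independent seeds, their return depends only on the kernel. Failure of (2) therefore does not rule out a finite-population guarantee proved by another method.

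## AI USE STATEMENT

This paper and its proofs were written by an AI system. The proofs have not been independently reviewed or machine-checked.

## REFERENCES

R. J. Aliaga, C. Gartland, C. Petitjean, and A. Procházka. Purely 1-unrectifiable metric spaces and locally flat Lipschitz functions. *Transactions of the AMS*, 375, 2022.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Anonymous. Mean-field Q-learning for heterogeneous multi-agent systems with convergence guarantees. Submitted to ICLR, 2027.

C. J. Bishop and P. W. Jones. Wiggly sets and limit sets. *Arkiv för Matematik*, 35, 1997.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

G. David and S. Semmes. Singular integrals and rectifiable sets in $\mathbb R^n$. *Astérisque*, 193, 1991.

S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *Journal of the Royal Statistical Society B*, 74, 2012.

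J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

C. Gartland, M. Ostrovskii, Y. Rabani, and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

B. Kirchheim. Rectifiable metric spaces: Local structure and regularity of the Hausdorff measure. *Proceedings of the AMS*, 121, 1994.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

H. Lavenant. Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260, 2023.

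A. K. Lerner and F. Nazarov. Intuitive dyadic calculus: The basics. *Expositiones Mathematicae*, 37, 2019.

C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

S. Mekkaoui and H. Pham. Non-exchangeable mean field Markov decision processes with common noise: From Bellman equation to quantitative propagation of chaos. arXiv:2603.00009, 2026.

M. Motte and H. Pham. Quantitative propagation of chaos for mean field Markov decision process with common noise. *Electronic Journal of Probability*, 28, 2023. Equation numbers refer to arXiv:2207.12738.

A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM Journal on Computing*, 37, 2007.

## A PROOF OF THE LOWER BOUND

Fix a $K$-sampler $q$ with $K\ge1$, and a comb with spine $\Gamma$. Put $\ell=\operatorname{diam}\Gamma$. An *edge* is a pair of consecutive spine points. The edge lengths $|e|$ sum to at most $16\ell$.

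### A.1 Selecting the tips

For a tip $c$ of height $s$, choose a nearest spine point $p$, called its *foot*, and set

$$w:=32Ks,\qquad R:=64w.$$

Group the tips into classes $s\in[\sigma,2\sigma)$, with $\sigma\in2^{\mathbb Z}$. Tips in class $\sigma$ are $\sigma$-separated. By doubling, only $O(1)$ of them have feet in a coordinate interval of length $\sigma$. Hence

$$\text{a coordinate interval of length }O(K\sigma)\text{ contains the feet of }O(K)\text{ tips of class }\sigma. \tag{4}$$

Call a tip *regular* if there are $a,b\in\Gamma$ with

$$t(p)-t(a)\in[R,2R],\qquad t(b)-t(p)\in[R,2R].$$

Fix such a triple $(a,b,c)$ for every regular tip.

The foot of an irregular tip is within coordinate distance $R$ of an end of the spine, or of an endpoint of an edge longer than $R$. Summing (4) over the classes, the ends account for total height $O(K\ell)$, and an edge $e$ accounts for $O(|e|)$.

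Process the regular tips in nonincreasing order of height. Keep a tip if $B(p,5R)$ contains no point of a previously kept triple. By (3) and (4), a kept tip of height $s$ excludes $O(K)$ tips in each class $\sigma\le s$, with total height $O(Ks)$. Therefore

$$\sum_{\text{all tips}}s\ \lesssim\ K\ell+K\sum_{\text{kept tips}}s. \tag{5}$$

Two kept tips in the same class have feet at distance greater than $4R$, where $R$ belongs to the later tip. It follows that

$$\text{each edge lies between }a\text{ and }b\text{ for }O(1)\text{ kept tips per class.} \tag{6}$$

For each kept tip, define four functions with values in $[0,1]$:

$$\phi_a=\Big(1-\frac{d(\cdot,a)}w\Big)_+,\qquad \phi_b=\Big(1-\frac{d(\cdot,b)}w\Big)_+,$$

$$\phi_c=\Big(1-\frac{2d(\cdot,c)}s\Big)_+,\qquad \phi_o=\min\Big\{1,\Big(5-\frac{d(\cdot,p)}R\Big)_+\Big\}.$$

By (3), the points $a,b,p$ have mutual distances at least $4w$. Each of $\phi_a,\phi_b,\phi_c$ therefore equals one at its own point and zero at the other two points of the triple. The function $\phi_o$ equals one on the triple. All four vanish on the earlier kept triples.

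### A.2 A random law and its averaged derivatives

Number the kept tips $g=1,\dots,G$ in the order of selection. Let $F$ consist of these tips and $\Gamma$. Choose independent random laws as follows. For $g\le G$, let $\vartheta_g$ be uniform on the simplex of laws supported on the $g$th triple. Let $\vartheta_{G+1}$ be the average of the uniform law on $F$ and a uniform point of the simplex $\mathcal P(F)$. Set

$$\vartheta:=\sum_{g=1}^{G+1}m_g\vartheta_g,\qquad m_g:=m\,64^{-g},$$

where $m$ makes the total mass one. All coordinates of $\vartheta$ are bounded away from zero, and its distribution has a density on $\mathcal P(F)$.

For one of the functions $\phi$ above, points $y,y'\in F$, and small $h=m2^{-i}$, define

$$V^h_\phi(y,y'):=\frac1h\,\mathbb E\,\big|\phi\big(q(\vartheta+h\delta_{y'}-h\delta_y,Z)\big)-\phi\big(q(\vartheta,Z)\big)\big|,$$

with $Z$ independent of the random laws. Even conditionally on $\vartheta$, this quotient is at most $K\operatorname{Lip}(\phi)\,d(y,y')$. Pass to a subsequence $h\to0$ along which these finitely many quantities converge, and call the limits $V_\phi(y,y')$.

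A translation of size $O(h)$ changes the distribution of $\vartheta$ by $o(1)$ in total variation. Since the conditional quotients are bounded, such a translation does not affect the limits. Reversing a move shows that $V_\phi$ is symmetric. Composing two moves shows that it satisfies the triangle inequality.

**Lemma 9** (Three-law inequality). *For every kept tip,*

$$V_{\phi_a}(b,p)+V_{\phi_b}(a,p)+V_{\phi_c}(a,b)+V_{\phi_o}(a,b)\ge\tfrac18.$$

*Proof.* Let $g$ be the index of the tip. Obtain $\vartheta^a$ from $\vartheta$ by replacing $\vartheta_g$ with $\frac12\vartheta_g+\frac14(\delta_b+\delta_c)$. Define $\vartheta^b$ and $\vartheta^c$ in the same way, omitting $b$ and $c$ respectively. Let $Y^a,Y^b,Y^c$ be their samples with seed $Z$.

Since $\vartheta^b(\{a\})-\vartheta^a(\{a\})=m_g/4$,

$$\mathbb P(Y^b=a,\ Y^a\ne a)\ge m_g/4.$$

Each sample belongs to one of the first $g$ triples, except with probability at most $m_g/63$. Thus, with probability at least $m_g(\frac14-\frac3{63})\ge m_g/5$, all three samples belong to these triples and $Y^b=a\ne Y^a$. On this event, one of four cases holds:

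- If $Y^c\ne a$, then $|\phi_a(Y^b)-\phi_a(Y^c)|=1$.
- If $Y^c=a$ and $Y^a=b$, then $|\phi_b(Y^a)-\phi_b(Y^c)|=1$.
- If $Y^a=c$, then $|\phi_c(Y^a)-\phi_c(Y^b)|=1$.
- If $Y^a$ belongs to an earlier triple, then $|\phi_o(Y^a)-\phi_o(Y^b)|=1$.

The expectations of these four differences therefore sum to at least $m_g/5$.

For distinct $y,y'\in\{a,b,c\}$, divide the segment from $\vartheta^y$ to $\vartheta^{y'}$ into $m_g/(4h)$ moves of mass $h$. At every intermediate point, the $g$th component is uniform on a half-size triangle inside its simplex. The distribution of the intermediate law is thus at most four times that of $\vartheta$. Letting $h\to0$ gives

$$\mathbb E|\phi(Y^y)-\phi(Y^{y'})|\le m_gV_\phi(y,y').$$

Consequently,

$$V_{\phi_a}(b,c)+V_{\phi_b}(a,c)+V_{\phi_c}(a,b)+V_{\phi_o}(a,b)\ge\tfrac15.$$

Both $V_{\phi_a}(p,c)$ and $V_{\phi_b}(p,c)$ are at most $Ks/w=1/32$. The triangle inequality proves the claim. □

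### A.3 Summing over the tips

For each kept tip, assign its functions to edges:

- $\phi_a$ to the edges between $p$ and $b$;
- $\phi_b$ to the edges between $a$ and $p$;
- $\phi_c$ and $\phi_o$ to the edges between $a$ and $b$.

Let $\Phi_e$ be the family assigned to $e$, and let $s_\phi$ be the height of the tip that defines $\phi$.

**Lemma 10** (Joint Lipschitz bound). *For every edge $e$ and all $y,y'\in A$,*

$$\sum_{\phi\in\Phi_e}s_\phi|\phi(y)-\phi(y')|\lesssim d(y,y').$$

*Proof.* Write $\delta=d(y,y')$. The functions $s\phi_c$ are $2$-Lipschitz and, by Definition 3, are positive on disjoint sets. They contribute at most $4\delta$.

Among the other functions, those with $w<\delta$ contribute $O(\delta)$ by (6) and a geometric sum. Suppose that $w\ge\delta$ and $\phi(y)\ne\phi(y')$. Fix an endpoint $z$ of $e$.

If $\phi=\phi_a$, then $d(y,a)\le2w$ and $4w\le d(a,z)\le4R$. The case of $\phi_b$ is symmetric. If $\phi=\phi_o$, then $4R-w\le d(y,p)\le5R+w$ and $d(p,z)\le2R$. In all cases,

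$$2w\le d(y,z)\le512w.$$

Only $O(1)$ classes satisfy this condition. By (6), they supply $O(1)$ functions, each contributing at most $s\delta/w\le\delta$. □

*Proof of Theorem 4.* Lemma 10 and the sampler inequality give

$$\sum_{\phi\in\Phi_e}s_\phi V_\phi(e)\lesssim K|e|.$$

Split each term of Lemma 9 into edges by the triangle inequality. Multiply by the height and sum over the kept tips:

$$\frac18\sum_{\text{kept tips}}s\le\sum_e\sum_{\phi\in\Phi_e}s_\phi V_\phi(e)\lesssim K\ell.$$

By (5), the total height of the comb is $O(K^2\ell)$. □

## B SELECTED SPINES AND CUT-OFF FUNCTIONS

Assume that $A$ is finite with at least two points, and write $H=\mathsf C(A)$. Set $r_k=4^{-k}\operatorname{diam}A$ for $0\le k\le n$, where $32r_n$ is smaller than every nonzero distance.

Let $N_k$ be a maximal set of points with mutual distances greater than $r_k$. Every point is within $r_k$ of $N_k$. A *site* of level $k$ is a pair $v=(x_v,k)$ with $x_v\in N_k$. Write $r_v=r_k$ and $B_v=B(x_v,r_v)$.

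### B.1 Two packing bounds

**Lemma 11** (Sites beside a spine). *Let $\Gamma$ be a spine of diameter at most $Mr_k$. The sites of level at least $k$ with*

$$r_v<d(x_v,\Gamma)\le Mr_v$$

*satisfy $\sum_v r_v\lesssim_M Hr_k$.*

*Proof.* Put $s_v=d(x_v,\Gamma)$. A site with $s_v>\operatorname{diam}\Gamma$ lies within $2Mr_v$ of any fixed spine point. There are boundedly many such sites per level, so they contribute $\lesssim_M r_k$.

Say that two remaining sites conflict if $d(x_u,x_v)<(s_u+s_v)/2$. This forces $s_v/3<s_u<3s_v$ and $d(x_u,x_v)<2s_v$. By doubling, each site has a number of conflicts bounded in terms of $D$ and $M$. Colour the sites with boundedly many colours so that conflicting sites receive different colours. Each colour class forms a comb on $\Gamma$, with total height at most $HMr_k$. □

We next designate some sites as *markers*, working from level $n$ to level $0$. For a spine $\Gamma$, let $m_k(\Gamma)$ be the sum of $r_u$ over the markers $u$ of level at least $k$ whose balls meet $\Gamma$. Set $m_{n+1}=0$. A site $v$ of level $k$ is a marker if

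$$m_{k+1}(\Gamma)<r_k\quad\text{for every spine }\Gamma\subset B(x_v,5r_k).$$

For every site $v$ of level $k$, we can then fix a spine $\Gamma_v$ with

$$\Gamma_v\subset B(x_v,5r_v),\qquad m_k(\Gamma_v)\ge r_v. \tag{7}$$

For a marker, take $\Gamma_v=\{x_v\}$. For any other site, take a spine that violates the marker condition.

**Lemma 12** (Markers on a spine). *If $\Gamma$ is a spine of diameter at most $Mr_k$, then $m_k(\Gamma)\lesssim_M r_k$.*

*Proof.* Scan the markers counted by $m_k(\Gamma)$ in nonincreasing order of radius. Retain $u$ if $d(x_u,x_v)>4r_v$ for every previously retained $v$. Each counted marker $u$ can be assigned to a retained $v$ with $r_u\le r_v$ and $d(x_u,x_v)\le4r_v$.

Of the markers assigned to $v$, only $O(1)$ have radius $r_v$. The smaller ones meet the spine $\Gamma\cap B(x_v,5r_v)$. Their total radius is less than $r_v$, because $v$ is a marker. Hence $m_k(\Gamma)\lesssim\sum_{\text{retained}}r_v$.

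Choose $p_v\in\Gamma\cap B_v$ for each retained marker. Distinct choices satisfy $d(p_u,p_v)>r_u+r_v$. The intervals $[t(p_v)-r_v,t(p_v)+r_v]$ are therefore disjoint, and their lengths sum to at most $(16M+2)r_k$. □

### B.2 Selecting the spines

Scan the sites from level $0$ to level $n$, in any fixed order within each level. *Select* $v$ if $d(x_v,\Gamma_u)>20r_v$ for every previously selected $u$. Distinct selected sites satisfy

$$d(\Gamma_u,\Gamma_v)>15\min\{r_u,r_v\}. \tag{8}$$

Moreover, for every $z\in A$ and every $k$,

$$d(z,\Gamma_v)\le21r_k\quad\text{for some selected }v\text{ of level at most }k. \tag{9}$$

To see (9), consider a level-$k$ site within $r_k$ of $z$. Either it is selected, or an earlier selected spine is within $20r_k$ of it.

**Lemma 13** (Packing of selected sites). *Let $\Gamma$ be any spine of diameter at most $Mr_k$. The selected sites of level at least $k$ with $d(x_v,\Gamma)\le Mr_v$ satisfy*

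$$\sum_v r_v\lesssim_M Hr_k.$$

*Proof.* Charge each such $v$ to the markers counted in (7). Each of these markers $u$ has $r_u\le r_v$ and $B_u\cap\Gamma_v\ne\emptyset$. By (8), no marker is charged twice. It suffices to bound the total radius of the charged markers.

Those whose balls meet $\Gamma$ contribute $\lesssim_M r_k$ by Lemma 12. For any other marker $u$, charged by $v$, put $s=d(x_u,\Gamma)$. Then $r_u<s\le(M+6)r_v$. We assign $u$ to a site $w$ with

$$r_u\le r_w\le r_v,\qquad d(x_u,x_w)\le r_w,\qquad r_w<d(x_w,\Gamma)\le(M+9)r_w.$$

If $s\le2r_u$, take $w=u$. Otherwise, let $r_j$ be the largest scale with $r_j\le r_v$ and $2r_j<s$, and take a level-$j$ site within $r_j$ of $x_u$. The last upper bound holds because either $r_j=r_v$ or $s\le8r_j$.

Fix $w$. The sites $v$ that charge its assigned markers have $r_v\ge r_w$, and their spines meet $B(x_w,2r_w)$. By (8), there is only one such $v$. All markers assigned to $w$ therefore meet the single spine $\Gamma_v\cap B(x_w,2r_w)$. Lemma 12 bounds their total radius by $O(r_w)$. Sum over $w$ using Lemma 11. □

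### B.3 Cut-off functions

**Lemma 14** (Summable cut-offs). *For each selected site $v$ there is $\psi_v:A\to[0,1]$, equal to zero on $B(x_v,26r_v)$ and to one outside $B(x_v,27r_v)$, such that*

$$\sum_{v:\ r_v\ge d(a,b)}r_v|\psi_v(a)-\psi_v(b)|\lesssim H\,d(a,b)\qquad(a,b\in A).$$

*Proof.* Say that level $j$ is *counted* for a pair $(a,b)$ if $r_j\ge d(a,b)$ and some selected level-$j$ site has its centre within $27r_j$ of $a$ or $b$. Let $n_k(a,b)$ be the number of counted levels $j\ge k$. For an integer $T\ge1$ chosen below, define

$$\ell_k(a,b):=2^{-n_k(a,b)/T}d(a,b).$$

Let $d_k$ be the shortest-path metric on $A$ with these edge costs. We claim that, for some $T\lesssim H$,

$$d(a,b)\ge r_k\quad\Longrightarrow\quad d_k(a,b)\ge r_k/16. \tag{10}$$

Given the claim, define, for a selected site $v$ of level $k$,

$$\psi_v(z):=\min\Big\{1,\ \frac{16}{r_k}\,d_k\big(z,B(x_v,26r_k)\big)\Big\}.$$

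This function has the required values, and $r_v|\psi_v(a)-\psi_v(b)|\le16\ell_k(a,b)$. Only counted levels contribute to the sum in the lemma, with $O(1)$ sites per level. The numbers $n_k(a,b)$ are distinct on the counted levels. The sum is therefore

$$\lesssim d(a,b)\sum_{i\ge1}2^{-i/T}\lesssim H\,d(a,b).$$

We prove (10) by downward induction on $k$. Assume it for all larger levels, an empty assumption when $k=n$. Suppose that $d(a,b)\ge r_k$ and that some path from $a$ to $b$ has $\ell_k$-cost less than $r_k/16$.

*Step 1: coarsen the path.* Call a level $j\ge k$ *active at $z$* if some selected level-$j$ site has its centre within $29r_j$ of $z$. Let $j(z)$ be the $(T+1)$st active level in increasing order, and put $s(z)=r_{j(z)}$. If there is no such level, put $j(z)=\infty$ and $s(z)=0$. In either case, $s(z)\le r_k/4$.

Set $z_0=a$. Given $z_{i-1}$, let $z_i$ be the first later vertex of the path at distance greater than $s(z_{i-1})$ from it. Stop at $z_p$ when no such vertex remains. Then $d(z_p,b)\le r_k/4$, so $d(a,z_p)\ge3r_k/4$. Write $e_i=d(z_{i-1},z_i)$.

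Consider the piece from $z=z_{i-1}$ to $z_i$. Each of its edges starts within $s(z)$ of $z$. A level $j$ with $k\le j<j(z)$ that is counted for such an edge is therefore active at $z$. There are at most $T$ of these levels, so together they reduce the edge cost by a factor of at most two. There are two cases.

- The piece is *long* if $e_i>2s(z)$. Its last edge has length greater than $s(z)$ and at least $e_i/2$. No level $j\ge j(z)$ is counted for this edge, so the piece costs at least $e_i/4$.
- The piece is *short* if $s(z)<e_i\le2s(z)$. By induction at level $j(z)>k$, it costs at least $\frac12\cdot s(z)/16\ge e_i/64$.

The assumed bound on the total cost now gives

$$\sum_i e_i<4r_k,\qquad \sum_{i\text{ long}}e_i<r_k/4. \tag{11}$$

*Step 2: extract a spine.* Set

$$h_i:=\max_{l\le i}d(a,z_l),\qquad \Delta_i:=h_i-h_{i-1}\in[0,e_i],\qquad Y_i:=\sum_{l=1}^i(16\Delta_l-e_l).$$

Then $Y_0=0$ and $Y_p\ge12r_k-4r_k=8r_k$. Let $J$ be the set of indices $i\ge1$ with $Y_i>\max_{l<i}Y_l$.

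For $i\in J$ we have $\Delta_i>0$, so $h_i=d(a,z_i)$. For $i<i'$ in $J$,

$$\sum_{i<l\le i'}e_l<16(h_{i'}-h_i)\le16\,d(z_i,z_{i'}).$$

Thus $\Gamma=\{z_i:i\in J\}$ is a spine, of diameter less than $4r_k$.

The running maximum of $Y$ increases only at indices $i\in J$, and by at most $16\Delta_i$. Hence $\sum_{i\in J}\Delta_i\ge r_k/2$. By (11),

$$\sum_{i\in J,\ i\text{ short}}\Delta_i\ge r_k/4. \tag{12}$$

*Step 3: count selected sites.* For each short $i\in J$, choose one selected site witnessing each of the first $T$ active levels at $z_{i-1}$. Each chosen site $v$ satisfies $e_i\le2r_v$ and $d(x_v,z_i)\le31r_v$.

For a fixed $v$, the intervals $(h_{i-1},h_i]$ of the indices that choose it are disjoint. They lie in

$$[\,d(a,x_v)-33r_v,\ d(a,x_v)+31r_v\,].$$

Summing over the distinct chosen sites, (12) and Lemma 13 with $M=31$ give

$$Tr_k/4\le64\sum_v r_v\le C_DHr_k,$$

where $C_D$ does not depend on $T$ or $k$. Taking $T$ to be the least integer greater than $4C_DH$ gives a contradiction. This proves (10). □

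## C CONSTRUCTION OF THE SAMPLER

### C.1 Ordered partition trees

An *ordered partition tree* on a finite space $A$ is a finite rooted tree of nonempty subsets, called blocks. The root is $A$ and the leaves are the singletons. The children $Q_1,\dots,Q_m$ of a non-leaf block $Q$ form an ordered partition of it, where $m=1$ is allowed. Set

$$\lambda_l(Q):=\operatorname{diam}(Q_l\cup Q_{l+1}),\qquad \lambda(Q):=\sum_{l<m}\lambda_l(Q),$$

with $\lambda=0$ on leaves. For $a\ne b$, let $Q$ be their deepest common block, and let $Q_i,Q_j$, with $i<j$, be the children containing them. Define

$$\tau(a,b):=\sum_{l=i}^{j-1}\lambda_l(Q)+\sum_{Q':\ |Q'\cap\{a,b\}|=1}\lambda(Q').$$

**Lemma 15** (Nested quantiles). *If a random ordered partition tree satisfies $\mathbb E\tau(a,b)\le Kd(a,b)$ for all $a\ne b$, then $A$ has a $K$-sampler.*

*Proof.* Fix the tree and give each block an independent uniform variable $Z_Q$. To sample $\vartheta$, start at the root. At a block $Q$, move to $Q_l$ when

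$$F_{l-1}\le Z_Q<F_l,\qquad F_l:=\frac{\vartheta(Q_1\cup\dots\cup Q_l)}{\vartheta(Q)}.$$

The leaf reached has law $\vartheta$.

Two descents, for $\vartheta$ and $\vartheta'$, both reach $Q$ with probability at most $\min\{\vartheta(Q),\vartheta'(Q)\}$. This event is independent of $Z_Q$. If they separate at $Q$, their outputs are at distance at most the sum of $\lambda_l(Q)$ over those $l$ for which $Z_Q$ lies between $F_l$ and $F'_l$. Their expected distance is thus at most

$$\sum_Q\sum_l\min\{\vartheta(Q),\vartheta'(Q)\}\,|F_l-F_l'|\,\lambda_l(Q),$$

where blocks of zero mass under either law are omitted.

Suppose that $\vartheta'=\vartheta+h(\delta_b-\delta_a)$. At the deepest common block, the coefficient of $\lambda_l$ is $h$ for $i\le l<j$ and zero otherwise.

At a block containing exactly one of $a,b$, let $f\in[0,1]$ be the value of $F_l$ for the law that gives the block more mass. The coefficient is either $hf$ or $h(1-f)$, so it is at most $h$. All other coefficients vanish. The expected distance is therefore at most $h\tau(a,b)$.

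For general laws, perform the moves of an optimal transport plan one at a time. Apply the triangle inequality and average over the tree. All the randomness can be generated from $Z$. □

### C.2 A random tree

**Lemma 16** (Tree construction). *For finite $A$, there is a random ordered partition tree with $\mathbb E\tau(a,b)\lesssim H^2d(a,b)$ for all $a\ne b$.*

*Proof. Step 1: assign hosts.* For each selected site, draw an independent uniform $\theta_v\in(0,1)$ and set $U_v=\{\psi_v<\theta_v\}$. Then

$$B(x_v,26r_v)\subset U_v\subset B(x_v,27r_v).$$

Define the *host* $\eta_k(z)$ to be the first selected level-$k$ site with $z\in U_v$. If there is none, take the selected site of level less than $k$ with $d(z,\Gamma_v)\le21r_k$.

In the second case, such a site exists by (7) and (9). It is unique because, by (8), spines selected before level $k$ are more than $60r_k$ apart. In both cases,

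$$d(z,\Gamma_{\eta_k(z)})\le32r_k. \tag{13}$$

All points have the same host at level $0$. At level $n$, every point lies on the spine of its host.

Let $R(a,b)$ be the maximum of $d(a,b)$ and the radii $r_v$ for which $U_v$ separates $a$ from $b$. Lemma 14 gives

$$\mathbb ER(a,b)\lesssim H\,d(a,b). \tag{14}$$

If $r_k>R(a,b)$, then $\eta_k(a)=\eta_k(b)$. Indeed, the two points belong to the same level-$k$ sets $U_v$. If they belong to none, their host spines are within $43r_k<60r_k$ of each other and so coincide.

*Step 2: form the blocks.* A level-$k$ class consists of all points with a given sequence $(\eta_0,\dots,\eta_k)$. Declare it a block if $k=0$ or $\eta_k\ne\eta_{k-1}$. For such a block $Q$, put $r_Q=r_k$ and let $\Gamma_Q$ be the spine of its host.

The child of $Q$ containing $z$ is the block formed at the next change of $z$'s host. If there is no further change, the child is the leaf $\{z\}$. We give leaves radius zero. They lie on the spine of their parent.

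Consider a non-leaf child $Q'$ of level $j$. At least one of its hosts $\eta_{j-1},\eta_j$ has level $j-1$ or $j$. Otherwise both have level less than $j-1$, and both spines lie within $21r_{j-1}$ of a point of $Q'$, contradicting uniqueness. Call such a host $v(Q')$. By (7) and (13),

$$Q'\subset B(x_{v(Q')},37r_{j-1}),\qquad\text{so}\qquad \operatorname{diam}Q'\lesssim r_{Q'}.$$

The level-$j$ children of $Q$ are determined by their level-$j$ hosts, whose spines are $15r_j$-separated. By (13) and doubling, each site serves as $v(Q')$ for only $O(1)$ children of $Q$.

By (13) at level $j-1$, we can choose a foot on $\Gamma_Q$ within $O(r_{Q'})$ of every point of $Q'$. Let $t(Q')$ be its coordinate. A leaf is its own foot.

Let $j>k$, and let $J$ be an interval of length at most $Mr_j$. Apply Lemma 13, at level $j-1$, to the part of $\Gamma_Q$ with coordinates in $J$. This gives

$$\sum_{\substack{Q'\text{ child of }Q\\ r_{Q'}\le r_j,\ t(Q')\in J}}r_{Q'}\ \lesssim_M\ Hr_j. \tag{15}$$

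All feet of children of $Q$ lie in a coordinate interval of length $O(r_Q)$. In particular, the radii of these children sum to $O(Hr_Q)$.

*Step 3: order the children.* Condition on the thresholds $\theta_v$. For a non-leaf child $Q'$ of $Q$, put

$$I_{Q'}=[t(Q')-r_{Q'},\,t(Q')+r_{Q'}].$$

Let $g_{Q'}(y)$ count the non-leaf children $Q''$ of $Q$ with $r_{Q''}\le r_{Q'}$ and $y\in I_{Q''}$. By (15), there is $C_1=O(1)$ such that

$$\int_{I_{Q'}}g_{Q'}(y)\,\mathrm dy\le C_1Hr_{Q'}.$$

The set $E_{Q'}=\{y\in I_{Q'}:g_{Q'}(y)\le C_1H\}$ therefore has measure at least $r_{Q'}$. Each real number belongs to at most $C_1H$ of these sets, as one sees by considering a child of largest radius whose set contains it.

Draw $y(Q')$ uniformly from $E_{Q'}$. For a leaf, set $y(Q')=t(Q')$. Order the children by these positions, breaking ties by a fixed rule. For every interval $J$ determined by the thresholds,

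$$\mathbb E\Big[\sum_{Q':\,y(Q')\in J}r_{Q'}\ \Big|\ (\theta_v)\Big]\le\sum_{Q'\text{ non-leaf}}|E_{Q'}\cap J|\le C_1H|J|. \tag{16}$$

*Step 4: bound the cost.* By (3), consecutive children satisfy

$$\lambda_l(Q)\le y(Q_{l+1})-y(Q_l)+O(r_{Q_l}+r_{Q_{l+1}}). \tag{17}$$

Hence $\lambda(Q)\lesssim Hr_Q$ for every block.

Fix $a\ne b$ and write $R=R(a,b)$. By Step 1, every block containing exactly one of these points has radius at most $R$. Radii decrease geometrically along each branch, so the second sum in $\tau(a,b)$ is $O(HR)$.

At the deepest common block, the two children containing $a$ and $b$ have radii at most $R$, and their feet are at distance $O(R)$. Their positions lie in an interval of length $O(R)$ determined by the thresholds. By (16) and (17), the first sum in $\tau(a,b)$ has conditional expectation $O(HR)$. Finally, apply (14). □

### C.3 Passage to compact spaces

*Proof of Theorem 5.* Assume $\mathsf C(A)<\infty$. Finite subsets of $A$ satisfy Assumption 2 and have comb number at most $\mathsf C(A)$. By Lemmas 15–16, they all have $K$-samplers for one constant $K\lesssim\mathsf C(A)^2$.

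Choose a dense sequence $(\vartheta_i)$ of finitely supported laws. Every finite subfamily has a coupling with

$$\mathbb E\,d(Y_i,Y_j)\le K\,\mathcal W(\vartheta_i,\vartheta_j).$$

These inequalities and the marginal constraints are closed conditions on the compact space $\mathcal P(A^{\mathbb N})$. One coupling therefore satisfies all of them. Realise it by Borel functions $Y_i(Z)$.

For $\vartheta\in\mathcal P(A)$, let $i_m(\vartheta)$ be the least index with $\mathcal W(\vartheta_{i_m},\vartheta)\le2^{-m}$. The sequence $Y_{i_m(\vartheta)}(Z)$ has summable expected increments, so it converges almost surely. Define $q(\vartheta,Z)$ to be its limit where the limit exists, and a fixed point of $A$ elsewhere. This map is jointly Borel. Bounded convergence gives both conditions of Definition 1. □

## D PROOFS FOR THE EXAMPLES

*Proof of Proposition 7.* The points of $A_n$ on the horizontal axis form a spine of diameter one. Two distinct points $(x,y),(x',y')$ above the axis satisfy $|x-x'|\ge\min\{y,y'\}$. Their distance is therefore at least $\max\{y,y'\}$, so these points are the tips of a comb. Each level contributes total height $1/2$. Thus $\mathsf C(A_n)\ge n/2$, and Theorem 4 gives both lower bounds.

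Attach each tip to the point below it by a separate edge. The resulting tree distance between distinct points of $A_\infty$ is

$$d_T=|x-x'|+y+y'=d+2\min\{y,y'\},$$

so $d\le d_T\le3d$. On a tree, the Wasserstein distance is the length integral of the absolute difference of subtree masses (Evans and Matsen, 2012). For finitely supported laws, this reads

$$\mathcal W_{d_T}(\vartheta,\vartheta')=\int_0^1\big|(\vartheta-\vartheta')(\{x\le t\})\big|\,\mathrm dt+\sum_{\text{tips }c=(x,y)}y\,\big|(\vartheta-\vartheta')(\{c\})\big|.$$

The formula extends to all laws by approximation, and its right side is an $L_1$ distance. Finally, a $K$-sampler for $d_T$ is a $3K$-sampler for $d$. Hence $\mathsf S(A_n,d_T)\ge c\sqrt n/3$. □

*Proof of Proposition 8.* (i) The upper bound on $\sigma(B(y,r))$ holds for all $r>0$. Comparing the measures of disjoint balls shows that $A$ is doubling, with a constant depending only on $M$.

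For any comb, the balls $B(c_i,s_i/3)$ of $Y$ are disjoint and lie in a ball of radius $3\operatorname{diam}\Gamma$. Therefore

$$\sum_i\frac{s_i}{3M}\le3M\operatorname{diam}\Gamma.$$

This gives $\mathsf C(A)\le9M^2$, and Theorem 5 applies.

(ii) If $Y$ is finite, use (i) with Lebesgue measure on each copy of the interval. Otherwise, choose an accumulation point $y_0$ and points $y_k$ whose distances $s_k=d(y_k,y_0)$ satisfy $s_1\le1$ and $0<s_{k+1}\le s_k/3$.

For $k\le n$, take the tips $(js_k,y_k)$ with $0\le j\le1/s_k$. As the spine, take their projections onto $[0,1]\times\{y_0\}$, together with $(1,y_0)$. Tips of level $k$ have height $s_k$ and are $s_k$-separated. Tips of levels $k<l$ are at distance at least $s_k-s_l\ge(s_k+s_l)/2$. This is a comb of total height at least $n$ on a spine of diameter one. The product space is doubling, so Theorem 4 gives $\mathsf S([0,1]\times Y)=\infty$. □
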